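# Minimax Analysis of Value Learning with a Bounded Search Budget per State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much search must be spent on each training state when simulation is combined with supervised learning. The setting is that of Shah, Xie and Xu (2022): a discounted Markov Decision Process (MDP) on $[0,1]^d$ with $K$ actions, whose optimal value function is Lipschitz while its rewards and transitions need not be. Their method labels random states by Monte Carlo Tree Search (MCTS), and uses about $\varepsilon^{-2}$ simulations per state to reach $\ell_\infty$ error $\varepsilon$. Practical systems keep this number bounded. We ask what can be learned if the simulator may be called at most $n$ times at any one state.

We determine the minimax exponent of the total sample size for every $n$. If $n<K$, no amount of data suffices. If $n\ge K$, the number of calls needed is
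$$\varepsilon^{-(d+2)}\max\big\{1,\,(n\varepsilon^2)^{-(K-1)}\big\},$$
up to a factor $\varepsilon^{-o(1)}$. Thus one call per action already permits consistent learning, but every bounded budget costs $\varepsilon^{-(d+2K)}$. The regression rate $\varepsilon^{-(d+2)}$ requires a budget of order $\varepsilon^{-2}$. The lower bound holds for fully adaptive learners and deterministic transitions. The upper bound holds for arbitrary stochastic transitions and every discount factor.

## 1. Introduction

Methods in the style of AlphaGo Zero (Silver et al. 2017) search from many training states and fit a value function to the results. Their simulation effort can go to more states or to a longer search at each state. Shah, Xie and Xu (2022) analyzed such a scheme, with MCTS as the search and nearest neighbor regression as the learner. They stated a sample complexity of $\widetilde O(\varepsilon^{-(d+4)})$ and a lower bound of $\widetilde\Omega(\varepsilon^{-(d+2)})$.

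In their analysis the number of simulations per state grows to order $\varepsilon^{-2}$. Their algorithm does need this number to grow. For example, let two actions pay $0$ and $-1$ at every state, so that $V^*=0$. A search with $n\ge2$ simulations tries both actions, so every label is at most $-1/n$, and averaging does not remove this error. It is less clear whether the learning problem itself requires long searches.

The difficulty comes from a distinctive feature of their model: only the optimal value function $V^*$ is assumed smooth. Two neighboring states have nearly the same value, but the action that attains it may be different. Samples of a fixed action therefore cannot simply be averaged across states. This leads to three questions.

- Can $V^*$ be learned to arbitrary accuracy with a bounded number of simulations per state?
- If so, what is the smallest such number?
- How does the total sample size depend on the budget per state?

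### 1.1. Our contributions

We answer all three questions, the last up to a subpolynomial factor.

**A threshold at the number of actions.** With $K-1$ calls per state, some MDPs with different values cannot be told apart from any amount of data. With $K$ calls, $V^*$ can be learned. The reason is that at every state some action has zero Bellman residual, so the product of the $K$ residuals vanishes whichever action is optimal. One call per action gives an unbiased estimate of this product, and these estimates can be averaged across states.

**The trade-off between search and data.** For a budget $n=\varepsilon^{-\theta}\ge K$, the minimax sample size is $\varepsilon^{-\alpha+o(1)}$, where
$$\alpha=d+2+(K-1)\max\{2-\theta,0\}.$$
Below $n=\varepsilon^{-2}$, doubling the budget per state divides the total cost by about $2^{K-1}$. See Theorems 1 and 2 in Section 3.

**Learning without a contraction.** The product test magnifies errors in the values of successor states by a factor of order $K$. It therefore does not give a convergent value iteration when the discount factor is near one. Testing all value functions at once avoids this problem, but the resulting union bound costs an extra factor $\varepsilon^{-d}$. We reduce that factor to $\varepsilon^{-o(1)}$ by a sequence of increasingly sparse corrections, sampling each region in proportion to its influence on the others.

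**An implication.** The budget of order $\varepsilon^{-2}$ used by Shah, Xie and Xu is necessary for any method that attains the exponent $d+2$. Their exponent $d+4$ can be reached with much less search, namely $n\asymp\varepsilon^{-2(K-2)/(K-1)}$. With two actions, it is exactly the minimax exponent for two calls per state.

### 1.2. Related work

Later analyses of MCTS with polynomial bonuses, such as Dam, Maillard and Kaufmann (2024) and Kong and Indelman (2026), bound the error at one root as its number of simulations grows. We bound that number and let the number of roots grow. When the action values are smooth, as in Shah and Xie (2018) and Sinclair, Banerjee and Yu (2019), samples can be pooled action by action and no state has to be revisited. At the other extreme, with unlimited revisits, ordinary value iteration on a grid attains the exponent $d+2$. We do not claim that endpoint as new.

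The closest work is TensorPlan (Weisz et al. 2021), which assumes that $V^*$ is linear in known features. We take from it the product of Bellman residuals over actions and its use together with optimism. TensorPlan estimates the residuals accurately at each state it tests, so its number of calls per state grows with the target accuracy. The same is true of the reset-based methods of Mhammedi, Foster and Rakhlin (2024). Li et al. (2021) bound the total number of revisits, assuming linear action values and a suboptimality gap. To our knowledge, neither the threshold nor the trade-off above has been studied before.

Estimating a product by independent calls is the double sampling idea of Baird (1995). Our lower bound uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The number of samples per source also matters in learning finite mixtures (Rabani, Schulman and Swamy 2014) and latent bandits (Kwon et al. 2022). There it is compared with the number of mixture components. Here the mixing distribution is arbitrary and cannot itself be identified. Our sampling weights are in the spirit of concentrability (Munos and Szepesvári 2008), and our selection rule is a minimum distance estimate in the spirit of Yatracos (1985).

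### 1.3. Organization

Section 2 defines the problem. Section 3 gives the algorithm, its guarantee and the lower bound. Sections 4 and 5 contain the proofs. The Appendix treats a simpler method that runs in polynomial time.

## 2. Setup and Problem Statement

### 2.1. Formal Setup

The MDP has state space $\mathcal S=[0,1]^d$, actions $[K]$ with $K\ge2$, and discount factor $\gamma\in(0,1)$. A *call* to the simulator at $(s,a)$ returns a reward with mean $\bar r(s,a)$ and a next state $s'\sim\mathcal P(\cdot\mid s,a)$. Each call uses fresh randomness. The optimal value function is the bounded solution of
$$V^*(s)=\max_a Q^*(s,a),\qquad Q^*(s,a)=\bar r(s,a)+\gamma\,\mathbb E[V^*(s')\mid s,a].$$

**Assumption 1 (Regularity).** *The joint law of reward and next state is measurable in $s$, rewards lie in $[-1,1]$, and $|V^*(s)-V^*(\tilde s)|\le L\|s-\tilde s\|_2$ for all $s,\tilde s\in\mathcal S$.*

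Write $V_{\max}=1/(1-\gamma)$. Throughout, $d$, $K$, $\gamma$ and $L>0$ are fixed and known, and constants may depend on them. Constants never depend on $\varepsilon$ or $n$.

### 2.2. Search Budget

A learner makes at most $T$ calls, choosing states and actions adaptively and possibly at random, and then outputs a function $\hat V$. It has *budget $n$* if, almost surely, it makes at most $n$ calls at any one state.

Let $T^*(\varepsilon,n)$ be the least $T$ for which some learner with budget $n$ achieves $\mathbb E\|\hat V-V^*\|_\infty\le\varepsilon$ on every MDP satisfying Assumption 1. Set $T^*=\infty$ if there is no such $T$. We compare $T^*$ with
$$\Gamma(\varepsilon,n)=\varepsilon^{-(d+2)}\max\big\{1,(n\varepsilon^2)^{-(K-1)}\big\}.$$

## 3. Reinforcement Learning with a Bounded Search Budget

### 3.1. Algorithm

Let $n\ge K$ and $\varepsilon\in(0,1/2]$, and fix an integer $R\ge1$, the number of correction rounds. Define the constants
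$$D=\frac{52K}{1-\gamma},\quad \rho=\frac{(D+2)^{-R}}{14},\quad \lambda=\frac{\rho^K}{4},\quad q=\frac{\rho\lambda}{4\cdot 8^K},\quad \bar\gamma=\frac{1+\gamma}{2},\quad J=\Big\lceil\frac{\log\rho}{\log\bar\gamma}\Big\rceil .$$

**Tables.** Let $\omega=\varepsilon(D+2)^{-R}/24$. Partition $\mathcal S$ into $M=O(\varepsilon^{-d})$ congruent cubes, called *cells*, of diameter at most $\omega/(2L)$. Let $\mathcal G$ be the set of multiples of $\omega/2$ in $[-V_{\max},V_{\max}]$. A *table* is a function $\mathcal S\to\mathcal G$ that is constant on each cell. Rounding $V^*$ toward zero at the cell centers gives a table $v$ with $\|v-V^*\|_\infty\le\omega$.

**Stages.** The learner starts from the zero table and runs one stage for each $\Delta\in\{V_{\max},V_{\max}/2,\dots\}$ with $\Delta>\varepsilon/4$, in decreasing order. A stage is designed to turn a table within $\Delta$ of $v$ into a table within $\Delta/2$ of $v$. Let $I=O(\log(1/\varepsilon))$ be the number of stages, and put
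$$u=\min\{\lfloor n/K\rfloor,\lceil\varepsilon^{-2}\rceil\},\qquad \delta=\frac{\varepsilon}{8V_{\max}I(J+R)},\qquad \ell=\log\frac{1+M|\mathcal G|}{\delta}.$$
The stage with accuracy $\Delta$ uses the parameters
$$\eta_i=\tfrac{\Delta}{2}(D+2)^{i-R},\qquad k_i=M^{1-i/R}\qquad(0\le i\le R),$$
$$B=10\Delta+V_{\max}\sqrt{\frac{8\log(4V_{\max}/\omega)}{u}},\qquad g=\Big(\frac{2B}{\Delta}\Big)^K,\qquad m_0=\frac{128g^2}{\lambda^2},\qquad m=\big\lceil3q^{-J}M^{1/R}\ell m_0\big\rceil .$$
These choices ensure that
$$3\omega\le 7\rho\Delta=\eta_0\le\eta_i\le\frac{\Delta}{24K}\qquad(0\le i<R).\tag{1}$$

**Probes.** A *probe* of a cell draws a state $s$ uniformly from the cell and calls each action $a$ at $s$ exactly $u$ times, receiving $(r_{a,t},s'_{a,t})_{t\le u}$. For a table $V$, the probe gives the clipped residuals
$$Z_a(V)=\operatorname{clip}\Big(V(s)-\frac1u\sum_{t=1}^u\big(r_{a,t}+\gamma V(s'_{a,t})\big)\Big),$$
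where $\operatorname{clip}$ is projection onto $[-B,B]$. We test them with the polynomial
$$\psi_\eta(z)=\prod_{a}(z_a+3\eta)-\frac12\prod_a(z_a+9\eta).$$
This polynomial is nonpositive when the smallest residual is close to zero, and positive when all residuals are well above zero.

**Algorithm 1 (one stage).** The input is a table $V_0$ and an accuracy $\Delta$. Every step uses fresh probes.

1. Take $m$ probes in each cell $c$. Let $\hat W_c$ be the average of $\prod_a(Z_a(V_0)+4\Delta)$ over these probes.

2. Set $\nu_0\equiv1$. For $j=0,\dots,J-2$, take $m\nu_j(c)$ probes in each cell $c$. For each cell $c'$, compute
$$\hat\mu_j(c')=\frac1m\sum_c\ \sum_{\text{probes of }c}\ \sum_a\Big(1+\frac{2\Delta}{\hat W_c}\prod_{b\ne a}\big(Z_b(V_0)+4\Delta\big)\Big)\mathbb I\{s'_{a,1}\in c'\},$$
and set $\nu_{j+1}(c')=\max\{1,\lceil2\hat\mu_j(c')+1\rceil\}$. Finally let $\nu=\nu_0+\dots+\nu_{J-1}$.

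3. Set $U_0=V_0$. For $i=0,\dots,R-1$, do the following.
   - Let $\mathcal V_i$ be the set of tables within $\Delta$ of $V_0$ that differ from $U_i$ on at most $k_i$ cells.
   - Take $m\nu(c)$ probes in each cell $c$. A table $V\in\mathcal V_i$ *passes* if, in every cell, the average of $\psi_{\eta_i}(Z(V))$ is at most $\lambda\Delta^K/4$.
   - Let $U_{i+1}$ be a passing table $V$ that minimizes
$$\operatorname{score}(V)=\max_{V'\text{ passing}}\#\{c:V'(c)>V(c)+(D+1)\eta_i\}.$$

4. Output $U_R$.

The learner aborts and outputs zero if some $\hat W_c\le0$, if $\sum_c\nu_j(c)>(18K)^jM$ for some $j$, or if no table passes in some round.

### 3.2. Finite-Sample Analysis

**Theorem 1.** *Let Assumption 1 hold. For every $R\ge1$ there is a constant $C_R$ such that, for all $n\ge K$ and $\varepsilon\in(0,1/2]$, the learner above has budget $n$, achieves $\mathbb E\|\hat V-V^*\|_\infty\le\varepsilon$, and makes at most*
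$$C_R\,\Gamma(\varepsilon,n)\,\varepsilon^{-d/R}\,\big(\log(1/\varepsilon)\big)^{K+2}$$
*calls.*

This is a statistical result. The constant $C_R$ is large, and Step 3 searches over exponentially many tables. A somewhat larger constant budget allows an efficient method, at the price of a worse exponent.

**Proposition 1.** *Let Assumption 1 hold and let $p=\lceil40\log(2K)/(1-\gamma)\rceil$. There is a learner with budget $Kp$ that achieves $\mathbb E\|\hat V-V^*\|_\infty\le\varepsilon$ using $\widetilde O(\varepsilon^{-(d+2Kp)})$ calls and arithmetic operations.*

### 3.3. Minimax Lower Bound

**Theorem 2.** *There are constants $\varepsilon_0,c_0>0$ such that the following hold for all $\varepsilon\le\varepsilon_0$.*

*A. If $n<K$, then $T^*(\varepsilon,n)=\infty$.*

*B. If $n\ge K$, then $T^*(\varepsilon,n)\ge c_0\,\Gamma(\varepsilon,n)$.*

*Both statements hold even for MDPs in which every action leads deterministically to the origin, and even if calls at the origin are free and unlimited.*

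In these MDPs, a tree search of any depth with $n$ simulations makes $n$ calls at its root and all its other calls at the origin. Theorem 2 therefore covers every scheme that runs at most $n$ simulations from each of a sequence of distinct roots, whatever its selection rule, backup or regression method.

Since $R$ is arbitrary, the two theorems together give
$$T^*(\varepsilon,n)=\Gamma(\varepsilon,n)\,\varepsilon^{-o(1)}\qquad\text{as }\varepsilon\to0,\text{ uniformly in }n\ge K.$$

## 4. Proof of Theorem 1

Fix a stage, condition on all earlier stages, and suppose that $\|V_0-v\|_\infty\le\Delta$. Call a table *admissible* if it is within $\Delta$ of $V_0$. For an admissible table $V$, write
$$e=V-v,\qquad x_a(s)=e(s)-\gamma\,\mathbb E[e(s')\mid s,a],\qquad z_a(s;V)=\mathbb E[Z_a(V)\mid s].$$
Then $\|e\|_\infty\le2\Delta$. Also define the weights
$$w_a(s)=z_a(s;V_0)+4\Delta,\qquad w(s)=\prod_aw_a(s).$$
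The first lemma shows that clipping preserves the Bellman inequalities.

**Lemma 1.** *Let $V$ be admissible and $s\in\mathcal S$. Then $z_a(s;V)\ge x_a(s)-3\omega$ for every $a$, and $z_a(s;V)\le x_a(s)+3\omega$ if $a$ is optimal at $s$. Moreover, $w_a(s)\ge\Delta$ and $|z_a(s;V)-w_a(s)|\le6\Delta$ for every $a$.*

Let $\mathbb E_c$ denote expectation over a probe of cell $c$. Put $W_c=\mathbb E_c[w(s)]$, so that $W_c\ge\Delta^K$. We measure the influence of cell $c'$ on the test in cell $c$ by
$$\Lambda(c,c')=\frac1{W_c}\,\mathbb E_c\Big[\sum_a\Delta\prod_{b\ne a}w_b(s)\ \mathcal P(c'\mid s,a)\Big].$$
Since $\Delta\le w_a$, each row of $\Lambda$ sums to at most $K$. For a set $S$ of cells, $\nu(S)$ and $\Lambda(c,S)$ denote sums over $S$.

**Lemma 2.** *With probability at least $1-2J\delta$, Steps 1 and 2 do not abort and*
$$\nu_{j+1}(c')\ge\sum_c\nu_j(c)\Lambda(c,c')\qquad\text{for all }c'\text{ and }0\le j\le J-2.\tag{2}$$

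The next lemma is the main step. It says that a table that is too large on many cells must fail the test, in expectation, on a set of large $\nu$-weight.

**Lemma 3.** *Let $V$ be admissible and let $\eta=\eta_i$ with $i<R$. Put*
$$F_c(V)=\mathbb E_c\big[\psi_\eta(Z(V))\big],\qquad \mathcal E(V)=\{c:F_c(V)\ge\lambda\Delta^K/2\}.$$

*A. If $\|V-v\|_\infty\le\eta$, then $F_c(V)\le0$ for every $c$.*

*B. If (2) holds, then $\#\{c:V(c)>v(c)+D\eta\}\le q^{-J}\nu(\mathcal E(V))$.*

It follows that each round reduces the number of inaccurate cells by a factor $M^{1/R}$.

**Lemma 4.** *Condition on the data collected before round $i$. Suppose that (2) holds, that $U_i$ is admissible, and that $|U_i-v|>\eta_i$ on at most $k_i$ cells. Then, with probability at least $1-2\delta$, some table passes and $|U_{i+1}-v|>\eta_{i+1}$ on fewer than $k_{i+1}$ cells.*

*Completing the proof of Theorem 1.* Since $k_0=M$, the hypothesis of Lemma 4 on $U_0$ is satisfied. Since $k_R=1$ and $\eta_R=\Delta/2$, Lemmas 2 and 4 give $\|U_R-v\|_\infty\le\Delta/2$ with probability at least $1-2(J+R)\delta$.

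The zero table is within $V_{\max}$ of $v$. Hence all stages succeed except with probability $2I(J+R)\delta=\varepsilon/(4V_{\max})$. If they succeed, the final error is at most $\varepsilon/4+\omega\le\varepsilon/2$. In any case it is at most $2V_{\max}$. The expected error is therefore at most $\varepsilon$.

The probed states are almost surely distinct, and each receives $Ku\le n$ calls, so the budget is respected. By the abort rule, each stage uses $O(mM)$ probes, where constants may now depend on $R$. We have $\ell=O(\log(1/\varepsilon))$. Also, because $\Delta>\varepsilon/4$ and $u\varepsilon^2\le2$,
$$g^2=O\big((u\varepsilon^2)^{-K}\log^K(1/\varepsilon)\big).$$
The total number of calls is thus
$$O(I\cdot mM\cdot u)=O\Big(\varepsilon^{-d-d/R}\cdot\varepsilon^{-2}(u\varepsilon^2)^{-(K-1)}\cdot\log^{K+2}(1/\varepsilon)\Big).$$
The theorem follows from $u\ge\min\{n/(2K),\varepsilon^{-2}\}$. ∎

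In the proofs of the lemmas we use Hoeffding's inequality in the following form. An average of $N$ independent variables in $[-G,G]$ deviates from its mean by at least $t$ in a given direction with probability at most $\exp(-Nt^2/(2G^2))$.

### 4.1. Proof of Lemma 1

Given $s$, write $Z_a(V)=\operatorname{clip}(y+\xi)$, where $\xi$ has mean zero and
$$y=V(s)-\bar r(s,a)-\gamma\,\mathbb E[V(s')\mid s,a].$$
Since $\|v-V^*\|_\infty\le\omega$, the number $y$ is within $2\omega$ of $V^*(s)-Q^*(s,a)+x_a(s)$. Hence $y\ge x_a(s)-2\omega$ for every $a$, and $y\le x_a(s)+2\omega$ for an optimal $a$.

Each term $r_{a,t}+\gamma V(s'_{a,t})$ lies in $[-V_{\max},V_{\max}]$. So $|\xi|\le2V_{\max}$, and the choice of $B$ gives $\mathbb P(|\xi|>B/2)\le\omega/(2V_{\max})$. For any $x$ with $|x|\le B/2$, it follows that
$$\big|\mathbb E\operatorname{clip}(x+\xi)-x\big|\le\mathbb E\big[|\xi|\,\mathbb I\{|\xi|>B/2\}\big]\le\omega.$$
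Apply this with $x=x_a(s)\pm2\omega$, which has absolute value at most $5\Delta\le B/2$. Since $\operatorname{clip}$ is nondecreasing, the first two claims follow.

For $V=V_0$ we have $|x_a|\le2\Delta$, so $z_a(s;V_0)\ge-2\Delta-3\omega\ge-3\Delta$. Thus $w_a\ge\Delta$. Finally, $\operatorname{clip}$ is 1-Lipschitz, so $|Z_a(V)-Z_a(V_0)|\le2\Delta$. This gives the last claim. ∎

### 4.2. Proof of Lemma 2

Given $s$, the calls for different actions are independent. Hence the terms averaged in Step 1 have mean $W_c$. Their absolute value is at most $(2B)^K=g\Delta^K$. By Hoeffding's inequality,
$$\mathbb P\big(|\hat W_c-W_c|>\Delta^K/2\big)\le2e^{-m/(8g^2)}\le2e^{-\ell}.$$
Since $Me^{-\ell}\le\delta$, with probability at least $1-2\delta$ we have $W_c/2\le\hat W_c\le2W_c$ for all $c$. Condition on such values of $\hat W_c$, and on $\nu_j$.

Fix $c'$. Let $Y$ be the contribution of one probe of $c$ to $m\hat\mu_j(c')$, and let $N=\sum_a\mathbb I\{s'_{a,1}\in c'\}\le K$. Since $\hat W_c\ge\Delta^K/2$, we have $|Y|\le5gN$. Given $s$, the state $s'_{a,1}$ is independent of $(Z_b)_{b\ne a}$, so
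$$\mathbb EY=\mathbb EN+\frac{2W_c}{\hat W_c}\Lambda(c,c').$$
This has three consequences:
$$\mathbb EY\ge\Lambda(c,c'),\qquad \sum_{c'}\mathbb EY\le5K,\qquad \mathbb EY^2\le25Kg^2\,\mathbb EN\le25Kg^2\,\mathbb EY.$$

Bernstein's inequality states that a sum of independent centered variables, bounded in absolute value by $G$ and with total variance $\sigma^2$, exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2\sigma^2+2Gt/3))$. Let $\mu=\mathbb E\hat\mu_j(c')$, and apply this to $m\hat\mu_j(c')$ with $t=m(\mu+1)/2$. Here $G=10Kg$ and $\sigma^2\le25Kg^2m\mu\le50Kg^2t$. Therefore
$$\mathbb P\Big(|\hat\mu_j(c')-\mu|>\frac{\mu+1}2\Big)\le2\exp\Big(-\frac{m}{214Kg^2}\Big)\le2e^{-\ell},$$
where the last step uses $m\ge\ell m_0$ and $m_0\ge214Kg^2$.

Except with probability $2\delta$, it follows that $\mu\le\nu_{j+1}(c')\le3\mu+3$ for every $c'$. The left inequality gives (2). The right inequality gives
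$$\sum_{c'}\nu_{j+1}(c')\le15K\sum_c\nu_j(c)+3M\le18K\sum_c\nu_j(c),$$
so the learner does not abort. A union bound over $j$ completes the proof. ∎

### 4.3. Proof of Lemma 3

The polynomial $\psi_\eta$ is affine in each coordinate, and the $Z_a$ are independent given $s$. Hence $F_c(V)=\mathbb E_c[\psi_\eta(z(s;V))]$. Below we write $z_a$ for $z_a(s;V)$.

**Part A.** Here $|x_a|\le2\eta$. By Lemma 1 and (1), $z_a\ge-3\eta$ for every $a$, and $z_a\le3\eta$ for an optimal $a$. So each ratio $(z_a+3\eta)/(z_a+9\eta)$ lies in $[0,1]$, and one of them is at most $1/2$. Thus $\psi_\eta(z)\le0$ at every state.

**Part B.** Call a state *good* if $z_a\ge24K\eta$ for all $a$, and *bad* otherwise.

At a good state, the product of the ratios above is at least $(1-\frac1{4K})^K\ge\frac34$. Also $w_a\le z_a+6\Delta\le z_a/\rho$, by Lemma 1 and (1). Hence
$$\psi_\eta(z)\ge\tfrac14\prod_az_a\ge\lambda w(s).$$
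At every state, $|z_a|+9\eta\le w_a+7\Delta\le8w_a$, so $|\psi_\eta(z)|\le\frac32\,8^Kw(s)$.

Let $\beta_c=\mathbb E_c[w(s)\,\mathbb I\{s\text{ is bad}\}]/W_c$. If $\beta_c\le\lambda/(4\cdot8^K)=q/\rho$, the last two bounds give
$$F_c(V)\ge W_c\Big(\lambda(1-\beta_c)-\tfrac32\,8^K\beta_c\Big)\ge\frac{\lambda W_c}2\ge\frac{\lambda\Delta^K}2.$$
We conclude that
$$c\notin\mathcal E(V)\quad\Longrightarrow\quad\beta_c>q/\rho.\tag{3}$$

Next we show that a bad state in a cell with large error must lead to cells with still larger error. Define
$$S_j=\{c:e(c)>D\eta\bar\gamma^{-j}\},\qquad 0\le j\le J.$$
The set $S_J$ is empty, because $D\eta\bar\gamma^{-J}\ge D\eta/\rho\ge2\Delta$.

Let $s\in c\in S_j$ with $j<J$. Using $e\le2\Delta$ and $1-\gamma/\bar\gamma\ge(1-\gamma)/2$, we get
$$x_a(s)\ge D\eta\bar\gamma^{-j}\Big(1-\frac{\gamma}{\bar\gamma}\Big)-2\Delta\,\mathcal P(S_{j+1}\mid s,a)\ge26K\eta-2\Delta\,\mathcal P(S_{j+1}\mid s,a).$$
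Suppose $s$ is bad, and choose $a$ with $z_a<24K\eta$. Lemma 1 gives $x_a(s)<(24K+1)\eta$, and so $\mathcal P(S_{j+1}\mid s,a)\ge\eta/\Delta\ge7\rho$. It also gives $w_a\le24K\eta+6\Delta\le7\Delta$. Therefore
$$w(s)\le7\Delta\prod_{b\ne a}w_b(s)\le\frac1\rho\,\Delta\prod_{b\ne a}w_b(s)\ \mathcal P(S_{j+1}\mid s,a).$$
Taking expectations yields $\beta_c\le\Lambda(c,S_{j+1})/\rho$. Together with (3), this shows that
$$\Lambda(c,S_{j+1})>q\qquad\text{for every }c\in S_j\setminus\mathcal E(V).$$

For $j=J-1$, this forces $S_{J-1}\subseteq\mathcal E(V)$. For $j\le J-2$, it gives, by (2),
$$\nu_j(S_j)\le\nu_j(\mathcal E(V))+\frac1q\sum_c\nu_j(c)\Lambda(c,S_{j+1})\le\nu_j(\mathcal E(V))+\frac1q\,\nu_{j+1}(S_{j+1}).$$
Iterating from $j=0$, we obtain
$$|S_0|=\nu_0(S_0)\le\sum_{j<J}q^{-j}\nu_j(\mathcal E(V))\le q^{-J}\nu(\mathcal E(V)).\qquad∎$$

### 4.4. Proof of Lemma 4

Write $\eta=\eta_i$. We have $|\psi_\eta(Z(V))|\le\frac32(B+9\eta)^K\le2g\Delta^K$. So for a fixed table, the average in cell $c$ deviates from $F_c(V)$ by at least $\lambda\Delta^K/4$ in a given direction with probability at most $\exp(-m\nu(c)/m_0)$.

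Let $V^\circ$ be obtained from $U_i$ by substituting $v$ on the cells where $|U_i-v|>\eta$. Then $V^\circ\in\mathcal V_i$ and $\|V^\circ-v\|_\infty\le\eta$. By Lemma 3A, $V^\circ$ passes except with probability $Me^{-m/m_0}\le\delta$.

Probes in different cells are independent, so a fixed table $V\in\mathcal V_i$ passes with probability at most $\exp(-m\,\nu(\mathcal E(V))/m_0)$. Also $|\mathcal V_i|\le(1+M|\mathcal G|)^{k_i}$. By a union bound, except with probability
$$(1+M|\mathcal G|)^{k_i}e^{-k_i\ell}=\delta^{k_i}\le\delta,$$
every passing table has $\nu(\mathcal E(V))\le k_i\ell m_0/m$. By Lemma 3B and the choice of $m$, every passing table then satisfies
$$\#\{c:V(c)>v(c)+D\eta\}\le k_{i+1}/3.\tag{4}$$

Suppose both events hold. Since $V^\circ\ge v-\eta$, inequality (4) gives $\operatorname{score}(V^\circ)\le k_{i+1}/3$. Hence $\operatorname{score}(U_{i+1})\le k_{i+1}/3$ as well. Taking $V'=V^\circ$ in this score shows that $U_{i+1}\ge v-(D+2)\eta$ outside at most $k_{i+1}/3$ cells. By (4), $U_{i+1}\le v+D\eta$ outside at most $k_{i+1}/3$ further cells. Since $\eta_{i+1}=(D+2)\eta$, the lemma follows. ∎

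## 5. Proof of Theorem 2

We first need two distributions of mean reward vectors that have different maxima and the same moments of low order. For $K=2$, one can compare the point $(0,0)$ with the uniform distribution on $\{(1,-1),(-1,1)\}$.

**Lemma 5.** *There are a constant $A\ge1$ and finitely supported distributions $\pi_0,\pi_1$ on $[-A,A]^K$ such that $\max_aX_a=\theta$ almost surely when $X\sim\pi_\theta$, and all mixed moments of total degree at most $K-1$ agree under $\pi_0$ and $\pi_1$.*

**The hard instances.** Let $h=20\varepsilon$, and choose $\varepsilon_0$ so that $h\le\min\{L/2,1/(2A)\}$. Partition $\mathcal S$ into $M=\lfloor L/(2h)\rfloor^d\ge(L/(4h))^d$ congruent cubes, again called cells. For $s$ in the cell $c$ with center $s_c$, put
$$f(s)=\max\{h-L\|s-s_c\|_2,\,0\}.$$
This function vanishes on the boundary of every cell, and in particular at the origin.

Every action leads to the origin. Rewards take the values $\pm1$ and have mean $f(s)X_a(s)\in[-1/2,1/2]$, for vectors $X(s)$ specified next. Then $V^*(0)=0$ and $V^*(s)=f(s)\max_aX_a(s)$. Calls at the origin return fair coins, which the learner can generate itself, so we may ignore them.

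Under *hypothesis $0$*, every $X(s)$ is drawn from $\pi_0$, and $V^*=0$. Under *hypothesis $c$*, we draw $X(s)$ from $\pi_1$ for $s\in c$ and from $\pi_0$ elsewhere, and $V^*=f\cdot\mathbb I_c$. In both cases $V^*$ is $L$-Lipschitz.

In the *ideal experiment*, $X(s)$ is drawn independently for each state when it is first queried. Let $\mathbb P_0$ and $\mathbb P_c$ be the resulting laws of the learner's random seed and observations. Let $T_c$ be the number of calls made in cell $c$.

**Lemma 6.** *For every learner with budget $n$ and every cell $c$,*
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_c)\le C\,h^2\min\{1,nh^2\}^{K-1}\,\mathbb E_0[T_c],$$
*where $C$ depends only on $K$. If $n<K$, then $\mathbb P_0=\mathbb P_c$.*

*Completing the proof of Theorem 2.* Fix a learner with budget $n$ that makes at most $T$ calls and has expected error at most $\varepsilon$ on every MDP of the stated kind.

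We first replace the ideal experiment by a finite mixture of measurable MDPs. For a given seed, the learner can query only finitely many states, because its observations are binary. Subdivide the cells dyadically, so finely that with probability at least $0.9$ over the seed these states lie in distinct subcubes. In the *real experiment*, $X(\cdot)$ is constant on each subcube and drawn independently across subcubes.

Every realization of the real experiment satisfies Assumption 1. For the seeds just described, the real and ideal experiments have the same law. Their total variation distance is therefore at most $0.1$ under each hypothesis.

Choose $c$ with $\mathbb E_0[T_c]\le T/M$. The value $V^*(s_c)$ is $0$ under hypothesis $0$ and $h$ under hypothesis $c$. By Markov's inequality, in the real experiment the event $\{\hat V(s_c)>h/2\}$ has probability at most $0.1$ under hypothesis $0$ and at least $0.9$ under hypothesis $c$. So $\mathbb P_0$ and $\mathbb P_c$ are at total variation distance at least $0.6$.

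If $n<K$, this contradicts Lemma 6, which proves part A. Otherwise, Pinsker's inequality and Lemma 6 give
$$0.72\le C\,h^2\min\{1,nh^2\}^{K-1}\,T/M.$$
Substituting $h=20\varepsilon$ and $M\ge(L/(4h))^d$ proves part B. ∎

### 5.1. Proof of Lemma 5

Let $F=\{y\in\mathbb Z_{\ge0}^K:\sum_ay_a\le K-1\}$. Every point of $F$ has a zero coordinate.

The polynomials $x\mapsto\prod_a\binom{x_a}{y_a}$, for $y\in F$, form a basis of the polynomials of degree at most $K-1$. Their matrix of values on $F$ is triangular with unit diagonal, in any ordering of $F$ that extends the coordinatewise order. Hence there are polynomials $p_y$ such that $p_y(y')=\mathbb I\{y=y'\}$ on $F$, and $p=\sum_yp(y)p_y$ for every polynomial $p$ of degree at most $K-1$.

Let $Y'$ be uniform on $F$, and define $\kappa_t(y)=\mathbb E[p_y(Y'+t\mathbf 1)]$. These weights sum to one, and they equal $1/|F|$ at $t=0$. So for some small $t>0$ they are all positive. Let $Y$ have law $\kappa_t$. For every $p$ of degree at most $K-1$,
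$$\mathbb E[p(Y)]=\sum_yp(y)\,\mathbb E[p_y(Y'+t\mathbf 1)]=\mathbb E[p(Y'+t\mathbf 1)].$$
Let $\pi_1$ be the law of $\mathbf 1-Y/t$, and let $\pi_0$ be the law of $\mathbf 1-(Y'+t\mathbf 1)/t=-Y'/t$. Their moments agree up to degree $K-1$. Since $\min_aY_a=\min_aY'_a=0$, their maxima are $1$ and $0$, respectively. ∎

### 5.2. Proof of Lemma 6

By the chain rule, the divergence is the $\mathbb P_0$-expected sum of the divergences between the conditional laws of successive rewards. Calls outside $c$ contribute nothing.

Consider a call to action $a$ at a state $s\in c$. Let $(a_i,r_i)_{i\le j}$, with $j\le n-1$, be the earlier actions and rewards at $s$. For complex $\zeta$ and $\theta\in\{0,1\}$, define
$$\mathcal L(x)=\prod_{i\le j}\big(1+f(s)\,r_i\,x_{a_i}\big),\qquad \phi_\theta(\zeta)=\frac{\mathbb E_{\pi_\theta}[X_a\,\mathcal L(\zeta X)]}{\mathbb E_{\pi_\theta}[\mathcal L(\zeta X)]}.$$
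By Bayes' rule, the conditional mean of the next reward is $f(s)\phi_0(1)$ under $\mathbb P_0$ and $f(s)\phi_1(1)$ under $\mathbb P_c$. For $\pm1$ variables with means $\mu,\mu'\in[-1/2,1/2]$, the divergence is at most $(\mu-\mu')^2/(1-\mu'^2)\le2(\mu-\mu')^2$. So this call contributes at most
$$2h^2\,|\phi_1(1)-\phi_0(1)|^2.\tag{5}$$

**Case 1: $n<K$.** The polynomial $x_a\mathcal L(x)$ has degree at most $K-1$. By Lemma 5, $\phi_0(1)=\phi_1(1)$ at every call, and hence $\mathbb P_0=\mathbb P_c$.

**Case 2: $nh^2A^2\ge1$.** Since $|\phi_\theta(1)|\le A$, each call contributes at most $8A^2h^2$. This suffices, because $\min\{1,nh^2\}\ge A^{-2}$.

**Case 3: $nh^2A^2<1$.** Let $S_b=\sum_{i\le j}r_i\,\mathbb I\{a_i=b\}$ and
$$\sigma=hA\Big(\sqrt n+\sum_b|S_b|\Big).$$
Let $|\zeta|\le1/(2\sigma)$ and $x\in[-A,A]^K$. Each factor of $\mathcal L(\zeta x)$ is within $1/(2\sqrt n)$ of $1$. Since $|\log(1+y)-y|\le|y|^2$ for $|y|\le1/2$, the sum of the principal logarithms of the factors has modulus at most
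$$|\zeta|\,hA\sum_b|S_b|+n\cdot\frac1{4n}\le\frac34 .$$
Thus $\operatorname{Re}\mathcal L(\zeta x)\ge|\mathcal L(\zeta x)|/2>0$. It follows that $\phi_0$ and $\phi_1$ are analytic and bounded by $2A$ on this disc.

By Lemma 5, the two numerators have the same Taylor coefficients through order $K-2$, and so do the two denominators. Hence $\phi_1-\phi_0$ has a zero of order at least $K-1$ at $\zeta=0$. If $2\sigma\le1$, the Schwarz lemma gives
$$|\phi_1(1)-\phi_0(1)|\le4A(2\sigma)^{K-1}.\tag{6}$$
If $2\sigma>1$, inequality (6) holds because $|\phi_\theta(1)|\le A$.

It remains to sum $\sigma^{2K-2}$ over the calls. Consider the $k$th distinct state queried in $c$. Let $\tau_k\le n$ be its total number of calls, with $\tau_k=0$ if there is no such state. Under $\mathbb P_0$, its running sum $S_b$ is a martingale $N_b$ in the filtration of the whole experiment, plus a drift of absolute value at most $nhA\le\sqrt n$. The quadratic variation of $N_b$ is at most $4\tau_k$.

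Burkholder's inequality (Burkholder 1973) states that $\mathbb E\max_t|N_t|^{2p}\le C_p\,\mathbb E\big[[N]^p\big]$ for $p\ge1$ and any martingale $N$ started at zero, where $[N]$ is its total quadratic variation. With $p=K-1$, and with $C$ denoting constants that depend only on $K$, it gives
$$\mathbb E_0\max_t|N_{b,t}|^{2K-2}\le C\,\mathbb E_0[\tau_k^{K-1}]\le C\,n^{K-2}\,\mathbb E_0[\tau_k].$$
The expected sum of $\sigma^{2K-2}$ over the calls at this state is therefore at most
$$C\,h^{2K-2}\,\mathbb E_0\Big[n^{K-1}\tau_k+n\sum_b\max_t|N_{b,t}|^{2K-2}\Big]\le C\,(nh^2)^{K-1}\,\mathbb E_0[\tau_k].$$
Since $\sum_k\tau_k=T_c$, combining this with (5) and (6) proves the lemma. ∎

## 6. Conclusion

When only the optimal value function is smooth, the search budget per state determines the exponent of the sample complexity. Learning is impossible below $K$ calls per state. The exponent is $d+2K$ for any bounded budget of at least $K$, and it falls to $d+2$ as the budget grows to $\varepsilon^{-2}$. More training states can therefore compensate for short searches, but at a cost whose exponent grows with the number of actions.

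Our bounds differ by a factor $\varepsilon^{-o(1)}$, and we do not know whether it can be made logarithmic. We also leave open whether the optimal exponent can be attained in polynomial time for every discount factor. Finally, Algorithm 1 relies on the Bellman equation containing only maxima, so two-player games would need a further idea.

## Appendix. Proof of Proposition 1

We approximate a minimum by a rational function and clear denominators, a device going back to Beigel, Reingold and Spielman (1995). The higher degree restores the contraction of value iteration.

Partition $\mathcal S$ into $O(\varepsilon^{-d})$ cubes of diameter at most $(1-\gamma)\varepsilon/(8L)$. Suppose that $V$ is constant on each cube, $|V|\le V_{\max}$, and $\|V-V^*\|_\infty\le\Delta$ with $\varepsilon/2\le\Delta\le V_{\max}$. For $s$ in a cube $c$, define
$$y_a(s)=V(c)+3\Delta-\bar r(s,a)-\gamma\,\mathbb E[V(s')\mid s,a],\qquad y(s)=\min_ay_a(s).$$
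Then $V(c)+3\Delta-y(s)$ is the Bellman update of $V$ at $s$, which is within $\gamma\Delta$ of $V^*(s)$. In particular, $\Delta\le y(s)\le5\Delta$.

With $s$ uniform in $c$, put
$$\Phi=\mathbb E\prod_ay_a^p,\qquad \Psi=\mathbb E\sum_a\prod_{b\ne a}y_b^p.$$
The ratio $\Phi/\Psi$ is a weighted average of $(\sum_ay_a^{-p})^{-1}$, and this quantity lies between $y^p/K$ and $y^p$.

Call each action $p$ times at $s$, and replace each $y_a^p$ by the product of the $p$ corresponding single-call estimates of $y_a$. This gives unbiased estimates of $\Phi$ and $\Psi$ that are bounded by a constant. Moreover, $\Phi\ge\Delta^{Kp}$ and $\Psi\ge\Delta^{(K-1)p}$. By Hoeffding's inequality, averaging over $O(\varepsilon^{-2Kp}\log(1/\varepsilon))$ fresh states per cube gives estimates $\hat\Phi,\hat\Psi$ that are each correct within a factor $\sqrt2$. The constant can be chosen so that this holds in all cubes and in $O(\log(1/\varepsilon))$ iterations, except with probability $\varepsilon/(4V_{\max})$.

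On this event, $\hat y=(\hat\Phi/\hat\Psi)^{1/p}$ lies between $(2K)^{-1/p}\inf_cy$ and $2^{1/p}\sup_cy$. By the choice of $p$, its distance from the interval $[\inf_cy,\sup_cy]$ is at most
$$5\Delta\big((2K)^{1/p}-1\big)\le(1-\gamma)\Delta/4.$$
Replace $V(c)$ by $V(c)+3\Delta-\hat y$, projected onto $[-V_{\max},V_{\max}]$. If either estimate is nonpositive, keep the old value. Since $V^*$ varies by at most $(1-\gamma)\Delta/4$ on $c$, the new error is at most
$$\gamma\Delta+\frac{(1-\gamma)\Delta}{2}=\bar\gamma\Delta.$$

Start from $V=0$ and $\Delta=V_{\max}$, and multiply $\Delta$ by $\bar\gamma$ after each iteration. After $O(\log(1/\varepsilon))$ iterations the error is at most $\varepsilon/2$. The failure event adds at most $\varepsilon/2$ to the expected error. Each sampled state receives $Kp$ calls and a constant number of arithmetic operations, which gives the stated cost. ∎
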